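# Sharp entropy asymptotics for zonal kernels of Matérn type on compact two-point homogeneous spaces of large dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the exact leading constant, the uniform-norm entropy of the unit ball of the Reproducing Kernel Hilbert Spaces (RKHSs) of the Laplace, Matérn and related kernels on compact two-point homogeneous spaces of dimension $d\to\infty$. The formula is explicit in the Schoenberg coefficients, is the same for covering and packing numbers, and holds uniformly for all radii below a quasi-polynomial threshold in $d$. As a consequence, we find the first-order behavior in $d$ of the asymptotic entropy constants of every zonal kernel with coefficients asymptotic to $ck^{-1-\gamma}$. For the Laplace kernel on $\mathbb S^d$ these constants are $(1+o(1))\frac{e}{4\sqrt{2\pi}}\sqrt d\,\ln d$. The main tool is a dimension-free covering theorem for kernels that admit localizing multipliers.

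## 1. Introduction

This paper computes the covering numbers, in the uniform norm, of the unit ball of the RKHS of the standard kernels of finite smoothness on a compact two-point homogeneous space $\mathbb M^d$ of large dimension. Our starting point is the work of Gonzalez and Jordão [8, 9]. They estimate these numbers while tracking how the constants depend on the dimension and on the coefficients, and they ask for the asymptotic limit of the normalized entropy. For coefficients with power decay, their upper and lower bounds have different exponents.

For coefficients of order $k^{-1-\gamma}$ the RKHS is a Sobolev space, and the order $\epsilon^{-2d/(d+\gamma)}$ of the entropy is classical [4, 6]; see [11] for multiplier classes on $\mathbb M^d$. Explicit leading constants are known in $L^2$, where the unit ball is an ellipsoid [1, 15], and in the uniform norm for special classes, such as Lipschitz functions of one variable [10]. Uniform-norm bounds for kernel classes with explicit dependence on the parameters appear in [18, 20], and the $L^2$ entropy in large dimension is used in [14]. To our knowledge, the leading constant in the uniform norm was not known for any Matérn kernel.

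Let $\sigma$ be the invariant probability measure on $\mathbb M^d$, and let $\rho$ be the geodesic distance, normalized to have diameter $\pi$. We use the chordal metric $|x-y|:=2\sin(\rho(x,y)/2)$, with closed balls $B(x,r)$. Put $\alpha=(d-2)/2$. Put $\beta=\alpha,-1/2,0,1,3$ for spheres, real, complex and quaternionic projective spaces, and the Cayley plane, respectively. The continuous zonal positive definite kernels are the sums [7]

$$K=\sum_{k=0}^\infty a_kJ_k,\qquad J_k(x,y)=\frac{P_k^{(\alpha,\beta)}(\cos\rho(x,y))}{P_k^{(\alpha,\beta)}(1)},$$

with $a_k\ge0$ summable. If $\tau_k$ is the dimension of the $k$-th eigenspace of the Laplacian, then $\tau_kJ_k$ is the kernel of the orthogonal projection onto it. Let $\mathcal V_k$ be the sum of the eigenspaces of degree at most $k$, and set

$$D_k=\dim\mathcal V_k,\qquad T_k=\sum_{j>k}a_j .$$

We write $B_K$ for the unit ball of the RKHS $\mathcal H_K$, and $I_K$ for the embedding of $\mathcal H_K$ into $C(\mathbb M^d)$. The *covering number* $\mathcal C(\epsilon,I_K)$ is the least number of closed balls of radius $\epsilon$ in $C(\mathbb M^d)$ that cover $B_K$. The *packing number* $\mathcal P(\epsilon,I_K)$ is the largest number of elements of $B_K$ at mutual uniform distances greater than $\epsilon$. Thus $\mathcal P(2\epsilon,I_K)\le\mathcal C(\epsilon,I_K)$. The symbol $\approx$ means that the ratio tends to $1$.

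Fix $\gamma>0$. Let $\mu$ be a finite positive measure on $[0,\infty)$, independent of $d$, which near infinity has a density asymptotic to a positive multiple of $t^{-1-\gamma/2}$. We call

$$K=\int G_t\,d\mu(t),\qquad G_t(x,y)=e^{-t|x-y|^2},$$

a *kernel of Matérn type*. Examples are the Laplace kernel $e^{-|x-y|}$ (with $\gamma=1$), the Matérn kernel of smoothness $\gamma/2$, and $e^{-|x-y|^\gamma}$ for $\gamma<2$.

Let $k=k(\epsilon)$ be the least integer with $\epsilon^2D_k\ge T_k$. Our main result, Corollary 4.3, is that for these kernels

$$\boxed{\ \ln\mathcal C(\epsilon,I_K)\approx\ln\mathcal P(2\epsilon,I_K)\approx\frac{T_k}{8\epsilon^2}\;d\,\ln\min(k,d)\ }\tag{1}$$

along every sequence of spaces and radii with

$$d\to\infty,\qquad \frac{\ln\ln(1/\epsilon)}{\ln\ln d}\to\infty. \tag{2}$$

This includes $\epsilon=e^{-d^\theta}$ for every $\theta>0$, and all smaller radii.

The standard way to cover an RKHS ball is to approximate each function by a short sum of kernel sections, as in Maurey's method and its perceptron version [5, 21]. With the reductions of Section 4, this gives four times the right-hand side of (1). To remove the loss, we show that a negligible amount of information confines a function to *two possible values at each point*, and we then count the choices that remain.

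Section 2 collects the background. Section 3 proves the covering theorem on finite sets. Section 4 proves the upper and lower estimates in (1) and applies them to the Laplace kernel. Section 5 treats zonal kernels with power decay of the coefficients.

## 2. Background material

We write $K_1\preceq K_2$ if $K_2-K_1$ is positive definite. The following facts are due to Aronszajn [2].

- **(a1)** $B_{cK}=\sqrt c\,B_K$, and $K_1\preceq K_2$ implies $B_{K_1}\subset B_{K_2}$.
- **(a2)** $B_{K_1+K_2}\subset B_{K_1}+B_{K_2}\subset\sqrt2\,B_{K_1+K_2}$.
- **(a3)** If $f_i\in B_{K_i}$, then $f_1f_2\in B_{K_1K_2}$.
- **(a4)** The restriction of $B_K$ to a subset is the unit ball of the restricted kernel.

A subset $A$ of $B_K$ with uniform diameter at most $2\epsilon$ lies in a ball of radius $\epsilon$. Indeed, the center $(\sup A+\inf A)/2$ is continuous by equicontinuity. So, to bound $\mathcal C(\epsilon,I_K)$, it suffices to approximate on a dense set by arbitrary functions.

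Put $\Phi_N(M)=M\ln(e+2eN/M)$, an increasing function of $M$. The number of $n\in\mathbb Z^N$ with $\|n\|_1\le M$ is at most $\binom{2N+\lfloor M\rfloor}{\lfloor M\rfloor}\le e^{\Phi_N(M)}$. The next lemma is the perceptron argument (compare [21]).

**Lemma 2.1.** *Let $f,v_1,\dots,v_N$ lie in a Hilbert space, with $\|v_i\|\le r$, and let $a>0$. There is $u=ar^{-2}\sum n_iv_i$ with $n\in\mathbb Z^N$ such that*

$$\|n\|_1\le r^2\|f\|^2/a^2,\qquad\|f-u\|\le\|f\|,\qquad\max_i|\langle f-u,v_i\rangle|\le a .$$

**Proof.** Start with $u=0$. While $\pm\langle f-u,v_i\rangle>a$ for some $i$, add $\pm ar^{-2}v_i$ to $u$. Each step decreases $\|f-u\|^2$ by more than $a^2/r^2$. ∎

From now on $d$ is large. We use standard facts on Jacobi polynomials [19]. The sequence $\tau_k$ is nondecreasing, and

$$\frac{D_k}{D_{k-1}}=\Big(1+\frac d{2k}\Big)\Big(1+\frac d{2(k+\beta)}\Big),\qquad D_0=1. \tag{3}$$

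For fixed $d$ and $k\to\infty$, as in [9],

$$D_k\approx w\,k^d,\qquad w:=\frac{\Gamma(\beta+1)}{\Gamma(\alpha+2)\Gamma(\alpha+\beta+2)} .$$

Set $t_k=k(k+\alpha+\beta+1)/(2d)$. Then $t_k$ lies between $1/5$ and $1$ times $k\max(1,k/d)$, and $t_j/t_k\ge(j/k)^2$ for $j\le k$. In the variable $u=|x-y|^2/4$,

$$J_k=\sum_{p=0}^k\frac{(-2du)^p}{p!\,(\alpha+1)_p}\prod_{i=0}^{p-1}(t_k-t_i),\qquad 1-J_k(x,y)\le t_k|x-y|^2 . \tag{4}$$

The inequality holds because $|dJ_k/du|$ is largest at $u=0$. For fixed $x$, the variable $u$ has density $u^\alpha(1-u)^\beta/\mathrm B(\alpha+1,\beta+1)$ under $\sigma$.

**Lemma 2.2.** *There is an absolute constant $C$ such that $\sigma(B(x,r))\le(Cr)^d$ for all $r>0$, and $\sigma(B(x,r))\ge(r/C)^d$ for $r\le1$. Uniformly in $l\ge1$,*

$$D_l\,t_l^{-d/2}=\min(l,d)^{-d/2}\,e^{O(d)} .$$

**Proof.** The first assertions follow by integrating the density, since $\mathrm B(\alpha+1,\beta+1)=e^{O(d)}$. The logarithms of the ratios (3) with $k\le d$ have sum $O(d)$, and for $k>d$ they equal $d/k+O(d^2/k^2)$. Hence $D_l=\max(1,l/d)^de^{O(d)}$. Now use the bounds on $t_l$. ∎

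**Lemma 2.3.** *Write $G_t=\sum_jg_j(t)J_j$. The sequence $g_j(t)/\tau_j$ is nonnegative and nonincreasing, and for every integer $p\ge0$,*

$$\sum_jg_j(t)\prod_{i=0}^{p-1}(t_j-t_i)=t^p\prod_{i=0}^{p-1}\Big(1+\frac{2i}d\Big). \tag{5}$$

*All terms on the left are nonnegative.*

**Proof.** Rodrigues' formula gives

$$\frac{g_j(t)}{\tau_j}=\frac{(4t)^j}{(\alpha+1)_j\,\mathrm B(\alpha+1,\beta+1)}\int_0^1e^{-4tu}u^{j+\alpha}(1-u)^{j+\beta}\,du . \tag{6}$$

One integration by parts in the formula for $j+1$ proves the monotonicity. Since $G_t$ is smooth, its expansion can be differentiated termwise in $u$. Comparing the coefficients of $u^p$ by means of (4) gives (5). The product on the left vanishes for $j<p$ and is positive otherwise. ∎

Write $\bar\mu(s)=\mu([s,\infty))$, which is asymptotic to a positive multiple of $s^{-\gamma/2}$.

**Proposition 2.4.** *Let $K$ be of Matérn type, and put*

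$$s=t_l,\qquad T=\bar\mu(s),\qquad Q=\frac1T\int_{[s,\infty)}G_t\,d\mu(t).$$

*The following statements hold as $\min(d,l)\to\infty$.*

1. *We have $T_l\approx T$, and*
$$\int_{[0,s)}\sum_{j>l}\frac{t_j}s\,g_j(t)\,d\mu(t)=o(T),\qquad \int_{[s,\infty)}\sum_{j\le l}g_j(t)\,d\mu(t)=o(T).$$
2. *With $q_j=\big(\frac{j+1}{l+1}\big)^{\gamma+1}$, we have $\sum_{j\le l}q_ja_j=O(T)$.*
3. *With $\nu=\min(1,\gamma/4)$, eventually $1-Q(x,y)\le3(s|x-y|^2)^\nu$.*
4. *For each $\eta>0$ there is $\Delta=\Delta(\eta,\gamma)>0$ such that eventually $G_{\Delta s}\,Q\preceq(1+\eta)Q$, where the product is pointwise.*

**Proof.** 1. Fix an integer $p>\gamma/2$. By (5), $\sum_{j>l}(t_j/s)g_j(t)\le(1+o(1))(t/s)^p$. Also,
$$\int_{[0,s)}(t/s)^p\,d\mu\approx \frac{\gamma T}{2p-\gamma}.$$
As $p$ is arbitrary, the first integral is $o(T)$.

By (5), under the probabilities $g_j(t)$ the variable $t_j$ has mean $t$ and variance at most $2t^2/d+t$. For fixed $\eta>0$, Chebyshev's inequality gives $\sum_{j\le l}g_j(t)\to0$ uniformly in $t\ge(1+\eta)s$. The interval $[s,(1+\eta)s]$ has measure $O(\eta T)$. So the second integral is $o(T)$. Together, the two estimates give $T_l\approx T$.

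2\. By part 1, and trivially for bounded $j$, we have $T_j\le Ct_j^{-\gamma/2}\le C'(l/j)^\gamma T$ for $1\le j\le l$. The block $2^i<j\le2^{i+1}$ therefore contributes $O(2^iT/l)$. The terms $j=0,1$ contribute $O(l^{-\gamma-1})=O(T)$.

3\. Integrate the inequality $1-e^{-z}\le z^\nu$.

4\. If $\varphi$ is the density of $\mu$, then
$$G_{\Delta s}Q=\frac1T\int_{(1+\Delta)s}^\infty G_t\,\varphi(t-\Delta s)\,dt .$$
On this range, $\varphi(t-\Delta s)\le(1+o(1))(1+\Delta)^{1+\gamma/2}\varphi(t)$. ∎

## 3. Estimates for kernels with localizing multipliers

The theorem of this section involves neither a manifold nor a dimension. Its proof uses several familiar devices: a finite-rank approximation chosen separately for each function, as in Lifshits [12], greedy selection of interpolation nodes [16], and the passage from a random cover to a cover [13]. Inequality (7) below is a dimension-free relative of the screening effect in kriging [17].

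**Theorem 3.1.** *For every $\delta\in(0,1)$ there are $\eta>0$ and $L_0$ with the following property. Let $0<\epsilon\le1/2$, $m=1/(4\epsilon^2)$, $L\ge L_0$ and $R>0$. Let $Y$ be a metric space with $N\le me^L$ points, in which every closed ball of radius $2R$ has at most $e^{\eta L}$ points. Let $Q$ be a positive definite kernel on $Y$ with $Q(y,y)\le1$. Suppose that for each $y\in Y$ there is a function $\chi_y$ such that*

- *$\chi_y(y)=1$, and $|\chi_y(x)|\le1/L$ whenever $\operatorname{dist}(x,y)>R$;*
- *$\chi_yf\in\mathcal H_Q$ and $\|\chi_yf\|_Q^2\le(1+\eta)\|f\|_Q^2$ for all $f\in\mathcal H_Q$.*

*Then*
$$\ln\mathcal C\big((1+8\delta)\epsilon,I_Q\big)\le(1+3\delta)\,\frac{L}{4\epsilon^2}.$$

**Proof.** Put $a=\delta\epsilon$, $M=a^{-2}=4m/\delta^2$ and $\eta=\delta^3/108$. Write $\Phi=\Phi_N$ and $Q_y=Q(\cdot,y)$. Throughout, $L$ is large in terms of $\delta$ only. We attach data to each $f\in B_Q$. The *cost* of a datum is the logarithm of the number of its possible values.

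*Step 1: interpolation nodes.* Lemma 2.1 gives $u=a\sum_xn_xQ_x$ with $\|n\|_1\le M$, $\|u\|_Q\le2$ and $|f-u|\le a$ on $Y$.

For $S\subset Y$, let $P_S$ be the orthogonal projection onto the span of $\{Q_x:x\in S\}$, and let $r_y=Q_y-P_SQ_y$. Then $r_y(x)=\langle r_y,r_x\rangle$ and $\|r_y\|\le1$. Adding $y$ to $S$ therefore decreases $\sum_x|n_x|\,\|r_x\|^2$ by at least $\sum_x|n_x|\,r_y(x)^2$. The first sum is initially at most $M$. Adding points greedily, we obtain $S$ with

$$|S|\le\eta M,\qquad \sum_x|n_x|\,r_y(x)^2\le1/\eta\quad\text{for all }y\in Y.$$

We record $S$, at cost at most $\Phi(\eta M)$.

*Step 2: localization.* The function $\chi_yr_y$ vanishes on $S$, so it is orthogonal to the range of $P_S$. Hence $\langle\chi_yr_y,r_y\rangle=(\chi_yr_y)(y)=\|r_y\|^2$, and

$$\|r_y-\chi_yr_y\|^2=\|\chi_yr_y\|^2-\|r_y\|^2\le\eta . \tag{7}$$

Put $A(x,y)=\chi_y(x)r_y(x)$, which is determined by $S$. Then

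$$u(y)=P_Su(y)+\langle u,r_y-\chi_yr_y\rangle+a\sum_xn_xA(x,y). \tag{8}$$

We record an approximation to $P_Su$ from a $\sqrt\eta$-net of the ball of radius $2$ in the range of $P_S$. This costs at most $\eta M\ln(1+4/\sqrt\eta)$. By Lemma 2.1, the remainder is determined on $Y$ within $a$ at cost $\Phi(\eta M)$. By (7) and Lemma 2.1, the second term of (8) is determined on $Y$ within $a$ at cost $\Phi(4\eta M)$.

*Step 3: distant points.* Let
$$F(y)=\sum_{\operatorname{dist}(x,y)>R}n_xA(x,y).$$
Regard $n$ as a sum of $\|n\|_1$ signed unit masses, and keep each one independently with probability $\eta$. Call the resulting vector $\hat n$, and define $\hat F$ like $F$, with $\hat n/\eta$ in place of $n$.

By Step 1, $\sum_{\operatorname{dist}(x,y)>R}|n_x|A(x,y)^2\le1/(\eta L^2)$. Hoeffding's inequality gives

$$\mathbb P\big(|F(y)-\hat F(y)|\ge j\big)\le2e^{-2j^2\eta^3L^2}.$$

Let $z_y$ be $F(y)-\hat F(y)$ rounded toward zero. Then $\mathbb E\|z\|_1\le4me^Le^{-2\eta^3L^2}\le\eta M$. So some outcome has $\|\hat n\|_1+\|z\|_1\le2\eta M$. We record such a pair $(\hat n,z)$, at cost at most $2\Phi(2\eta M)$. It determines $aF$ within $a$.

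The total cost so far is at most $25\eta ML$. The data determine $A$ and a function $g_0$ such that

$$|f(y)-g_0(y)-h_n(y)|\le4a\quad\text{for all }y,\qquad h_n(y):=a\sum_{\operatorname{dist}(x,y)\le R}n_xA(x,y).$$

*Step 4: two values at each point.* Recording $n$ would be too expensive. Instead, we record a vector that agrees with $n$ near its support.

Let $b=e^{\eta L}$. Let $n'\in\mathbb Z^Y$ have independent coordinates, with $\mathbb P(n'_x=j)=2^{-|j|}/(4b)$ for $j\ne0$. The closed $2R$-neighborhood of $\operatorname{supp}n$ has at most $bM$ points. The probability that $n'=n$ on this neighborhood is at least

$$(8b)^{-M}\Big(1-\frac1{2b}\Big)^{bM}\ge(16b)^{-M}.$$

There are at most $e^{\Phi(M)}$ possible vectors $n$. By the union bound, some fixed list of $\lceil(16b)^M(1+\Phi(M))\rceil$ vectors $n'$ contains such a match for every $n$. We record a match, at cost at most $2\eta ML$.

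If $y$ is within $R$ of $\operatorname{supp}n$, then $h_n(y)=h_{n'}(y)$. Otherwise $h_n(y)=0$. Put $g_1=g_0+h_{n'}$. Since $27\eta M=\delta m$, we have split $B_Q$ into at most $e^{\delta mL}$ classes, each with two functions $g_0,g_1$ such that

$$\min_{i\in\{0,1\}}|f(y)-g_i(y)|\le4a$$

for every $f$ in the class and every $y\in Y$.

*Step 5: counting the choices.* Fix a class, and let
$$Y'=\{y:|g_1(y)-g_0(y)|>2\epsilon+8a\}.$$
Outside $Y'$, the function $(g_0+g_1)/2$ approximates the whole class within $\epsilon+8a$. On $Y'$, each $f$ determines a pattern in $\{0,1\}^{Y'}$, which in turn determines $f$ within $4a$. It remains to count the patterns.

Let $\mathcal F$ contain one function for each pattern that occurs. For nonempty $\mathcal G\subset\mathcal F$, let $V(\mathcal G)$ be the mean squared $\mathcal H_Q$-distance of its members from their average. Put $\lambda=(1+\delta)L$, and choose $\mathcal G$ maximizing

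$$\ln|\mathcal G|-m\lambda V(\mathcal G).$$

Suppose the coordinate $y\in Y'$ splits $\mathcal G$ into parts $\mathcal G_0,\mathcal G_1$ of proportions $p$ and $1-p$, with $0<p\le1/2$. Their averages differ by more than $2\epsilon$ at $y$, hence also in norm. Therefore

$$V(\mathcal G)\ge pV(\mathcal G_0)+(1-p)V(\mathcal G_1)+4\epsilon^2p(1-p).$$

Compare $\mathcal G$ with $\mathcal G_0$ and with $\mathcal G_1$ using maximality, and average the two inequalities with weights $p$ and $1-p$. Writing $H$ for the binary entropy, we get

$$\lambda p(1-p)\le H(p)\le p\ln(e/p).$$

This gives first $p\le e^{1-\lambda/2}$, so that $\lambda p\le1$, and then $p\le e^{2-\lambda}$. By subadditivity of entropy over the coordinates,

$$\ln|\mathcal G|\le me^L\lambda e^{2-\lambda}\le m .$$

Since $V(\mathcal F)\le1$, maximality gives $\ln|\mathcal F|\le m\lambda+m\le(1+2\delta)mL$. Multiplying by the number of classes completes the proof. ∎

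## 4. Estimates for kernels of Matérn type

In this section $K$ is of Matérn type, and limits are taken along a sequence satisfying (2). We put $k=k(\epsilon)$ and

$$L=\frac d2\ln\min(k,d).$$

For fixed $A>0$ and $j=\lceil(\ln d)^A\rceil$, formula (3) and Proposition 2.4 eventually give $\ln(D_j/T_j)\le(\ln d)^{A+2}<\ln\epsilon^{-2}$. Since $D_j/T_j$ is increasing, $k>j$. Consequently

$$\frac{\min(k,d)}{\ln d}\to\infty,\qquad d\ln\ln d=o(L). \tag{9}$$

**Theorem 4.1.** *We have $\displaystyle\ln\mathcal C(\epsilon,I_K)\le(1+o(1))\frac{T_kL}{4\epsilon^2}$.*

**Proof.** Fix $\delta\in(0,1)$. Take $l=k-1$, and let $s,T,Q$ be as in Proposition 2.4. Then $T\approx T_l\approx T_k$. Put

$$\epsilon'=\frac{\epsilon}{(1+3\delta)\sqrt T},\qquad m=\frac1{4\epsilon'^2}.$$

By the minimality of $k$, eventually $D_l\le5m$.

*Step 1: low degrees.* The projection of $B_K$ onto $\mathcal V_l$ is an ellipsoid in $L^2$, with squared semi-axes $a_j/\tau_j$ of multiplicity $\tau_j$. Let $r^2=T/(dD_l)$. The sum of this ellipsoid and the ball of radius $r/2$ lies in the ellipsoid with squared semi-axes $2a_j/\tau_j+r^2/2$. Comparing volumes, we find an $r$-net $\mathcal N$ in $L^2$ with

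$$2\ln|\mathcal N|\le\sum_{j\le l}\tau_j\ln\Big(2+\frac{8a_j}{\tau_jr^2}\Big)\le D_l\ln\Big(2+\frac{8d}T\sum_{j\le l}q_ja_j\Big)+\sum_{j\le l}\tau_j\ln\frac1{q_j}.$$

The second inequality is Jensen's. As $\tau_j$ is nondecreasing, the last sum is at most $(\gamma+1)D_l$. Proposition 2.4(2) now gives $\ln|\mathcal N|=O(D_l\ln d)=o(mL)$.

Let $K'$ be the part of degree greater than $l$ of $\int_{[0,s)}G_t\,d\mu$, and let

$$E=\frac2T\Big(K'+r^2\sum_{j\le l}\tau_jJ_j\Big).$$

The part of $K$ of degree greater than $l$ is $\preceq TQ+K'$. So (a1) and (a2) give

$$B_K\subset\mathcal N+\sqrt T\,(B_Q+B_E). \tag{10}$$

By Proposition 2.4(1) and (4),
$$E(x,x)=o(1),\qquad E(x,x)-E(x,y)\le o(1)\,s|x-y|^2 .$$

*Step 2: reduction to a finite set.* We use chaining, as in [3]. Let $v_x=(Q_x,E_x)\in\mathcal H_Q\oplus\mathcal H_E$. For $f\in B_Q$ and $h\in B_E$ we have $(f+h)(x)=\langle(f,h),v_x\rangle$ and $\|(f,h)\|^2\le2$. By Proposition 2.4(3),

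$$\|v_x-v_y\|\le3(\sqrt s\,|x-y|)^\nu\qquad\text{if }\sqrt s\,|x-y|\le1 .$$

Fix a small $\zeta\in(0,1)$. For $j\ge0$, let $Y_j$ be a maximal $r_j$-separated set, where $r_j=s^{-1/2}(\zeta2^{-j})^{1/\nu}$. Lemma 2.2 and $D_l\le5m$ give

$$\ln(|Y_j|/m)\le L+C_\zeta\,d\,(j+1).$$

Give each $y\in Y_{j+1}$ a nearest parent $y'\in Y_j$, so that $\|v_y-v_{y'}\|\le3\zeta2^{-j}$. By Lemma 2.1, all increments $(f+h)(y)-(f+h)(y')$ at this level are determined within $\delta\epsilon'2^{-j/2}/4$ at cost $\Phi_{|Y_{j+1}|}(M_j)$, where $M_j=1152\,\zeta^2\delta^{-2}2^{-j}m$. Levels with $M_j<1$ need no data.

The errors sum to at most $\delta\epsilon'$. The costs sum to at most $C\zeta^2\delta^{-2}m(L+C_{\zeta,\delta}d)$, with $C$ absolute. We fix $\zeta$ so small that this is eventually at most $\delta mL$.

Since $E(x,x)=o(1)$, Lemma 2.1 also determines $h$ on $Y_0$ within $\delta\epsilon'$, at cost $o(mL)$.

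*Step 3: the main term.* We apply Theorem 3.1 to $Q$ on $Y_0$, with radius $\epsilon'$ and with $L'=L+C_\zeta d\approx L$ in place of $L$. Let $\eta$ be given by that theorem, and $\Delta$ by Proposition 2.4(4). Put

$$\chi_y=G_{\Delta s}(\cdot,y),\qquad R^2=\frac{\ln L'}{\Delta s}.$$

Then $\chi_y(y)=1$, and $\chi_y\le1/L'$ outside $B(y,R)$. Since $\chi_y$ lies in the unit ball of the RKHS of $G_{\Delta s}$, the multiplier hypothesis follows from (a3), (a1) and Proposition 2.4(4). By Lemma 2.2, a ball of radius $2R$ contains at most $(CR/r_0)^d=e^{O(d\ln\ln d)}$ points of $Y_0$. By (9), this is eventually at most $e^{\eta L'}$.

Thus $f$ is determined on $Y_0$ within $(1+8\delta)\epsilon'$, at cost $(1+3\delta)mL'$. Using the theorem with $\delta/8$ instead of $\delta$, we improve these to $(1+\delta)\epsilon'$ and $(1+\delta)mL'$.

Altogether, $f+h$ is determined within $(1+3\delta)\epsilon'$ on the dense set $\bigcup_jY_j$. By (10),
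$$\ln\mathcal C(\epsilon,I_K)\le(1+2\delta+o(1))\,mL .$$
Since $m\approx(1+3\delta)^2T_k/(4\epsilon^2)$ and $\delta$ is arbitrary, the theorem follows. ∎

For the lower estimate we use sums of narrow peaks with random centers and signs.

**Theorem 4.2.** *We have $\displaystyle\ln\mathcal P(2\epsilon,I_K)\ge(1-o(1))\frac{T_kL}{4\epsilon^2}$.*

**Proof.** Fix $0<\eta<1/8$. Take $l=\lceil(1+\eta)k\rceil$, and let $s,T,Q,\Delta$ be as in Proposition 2.4. Then
$$(1-o(1))(1+\eta)^{-\gamma}T_k\le T\le(1+o(1))T_k .$$
Put $m=\lfloor(1-8\eta)T/(4\epsilon^2)\rfloor$. By the definition of $k$, we have $m\to\infty$ and eventually $m\le D_k$. By (3) and (9), eventually

$$m/D_l\le\big(1+d/(2l)\big)^{-\eta k}\le d^{-3}.$$

Write $Q=\sum b_jJ_j$, and define the positive definite kernel

$$W=G_{\Delta s}\sum_{j>l}b_jJ_j .$$

By Lemma 2.3, $b_j/\tau_j$ is nonincreasing. Since $\sum b_j=1$, it follows that $\sum_{j>l}b_j^2/\tau_j\le1/D_l$. With Proposition 2.4, this gives

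$$W\preceq\frac{1+\eta}TK,\quad W(x,x)=1-o(1),\quad|W(x,y)|\le e^{-\Delta s|x-y|^2},\quad m\!\int W(x,y)^2d\sigma(y)\le d^{-3}.$$

Let $F=\sum_{i=1}^m\xi_iW(\cdot,x_i)$, where the $x_i$ have law $\sigma$, the $\xi_i$ are uniform signs, and all are independent. Call a configuration *good* if:

1. $\|F\|_W^2\le(1+\eta)m$;
2. $|F(x_i)|\ge1-2\eta$ for at least $(1-\eta)m$ indices $i$;
3. the set $U_F=\{y:|F(y)|>\eta\}$ has measure at most $e^{-(1-\eta)L}$.

Since $\mathbb E\|F\|_W^2\le m$, condition 1 has probability at least $\eta/2$. The variable $F(x_i)-\xi_iW(x_i,x_i)$ has second moment at most $d^{-3}$. So condition 2 fails with probability $o(1)$, by Markov's inequality.

For condition 3, fix $y$ and put $R^2=3\ln d/(\Delta s)$. By Lemma 2.2 and (9), the probability that some $x_i$ lies in $B(y,R)$ is at most $D_l(CR)^d=e^{-(1-o(1))L}$. The terms $\xi_iW(y,x_i)\mathbf 1_{\{|x_i-y|>R\}}$ are centered, are bounded by $d^{-3}$, and have total variance at most $d^{-3}$. By Bernstein's inequality, their sum exceeds $\eta$ in absolute value with probability at most $2e^{-\eta^2d^3/4}$. Thus $\mathbb E\,\sigma(U_F)\le e^{-(1-o(1))L}$, and condition 3 fails with probability $o(1)$.

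Good configurations therefore eventually have probability at least $\eta/4$. Choose a maximal family $F_1,\dots,F_P$ of functions coming from good configurations, at mutual uniform distances at least $1-3\eta$. Every good $F$ is at distance less than $1-3\eta$ from some $F_j$. By condition 2, at least $(1-\eta)m$ of its centers then lie in $U_{F_j}$. By condition 3,

$$\eta/4\le P\,2^m\,e^{-(1-\eta)^2mL}.$$

By condition 1 and (a1), the functions $\sqrt{T/m}\,F_j/(1+\eta)$ belong to $B_K$. Their mutual distances exceed $2\epsilon$, because $(1-3\eta)^2/(1+\eta)^2>1-8\eta$. Hence
$$\ln\mathcal P(2\epsilon,I_K)\ge\big((1-\eta)^2-o(1)\big)mL ,$$
and $\eta$ is arbitrary. ∎

**Corollary 4.3.** *Let $K$ be of Matérn type. For every $\delta>0$ there are $d_0$ and $A$, depending only on $\delta$ and $\mu$, with the following property. For every $\mathbb M^d$ with $d\ge d_0$, every $0<\epsilon\le\exp(-(\ln d)^A)$, and $k=k(\epsilon)$,*

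$$(1-\delta)\frac{T_k\,d\ln\min(k,d)}{8\epsilon^2}\le\ln\mathcal P(2\epsilon,I_K)\le\ln\mathcal C(\epsilon,I_K)\le(1+\delta)\frac{T_k\,d\ln\min(k,d)}{8\epsilon^2}.$$

**Proof.** Otherwise, counterexamples for $d_0=A=1,2,\dots$ would form a sequence satisfying (2) and contradicting Theorem 4.1 or Theorem 4.2. ∎

### 4.1. Estimates for the spherical Laplace kernel

The kernel $K(x,y)=e^{-|x-y|}$ on $\mathbb S^d$ corresponds to $d\mu=(2\sqrt\pi)^{-1}t^{-3/2}e^{-1/(4t)}dt$. By Proposition 2.4,

$$T_k\approx\sqrt{\frac{2d}{\pi k(k+d)}}\qquad\text{as }\min(k,d)\to\infty .$$

**Example 4.4.** Let $\epsilon=e^{-d^\theta}$ with $0<\theta<1$. By (3), $\ln D_k\approx k\ln(d/k)$ for $k=o(d)$, so $k(\epsilon)\approx2d^\theta/((1-\theta)\ln d)$. As $d\to\infty$, formula (1) becomes

$$\ln\mathcal C(\epsilon,I_K)\approx\frac{\theta\sqrt{1-\theta}}{8\sqrt\pi}\;d^{1-\theta/2}(\ln d)^{3/2}\,\epsilon^{-2}.$$

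**Example 4.5.** Now let $\epsilon\to0$ first. Here $w=2/d!$, so $w^{1/(d+1)}\approx e/d$ as $d\to\infty$. By Corollary 4.3, the lower and upper limits of $\epsilon^{2d/(d+1)}\ln\mathcal C(\epsilon,I_K)$ as $\epsilon\to0$ are both

$$(1+o(1))\,\frac e{4\sqrt{2\pi}}\,\sqrt d\,\ln d\qquad(d\to\infty).$$

## 5. Estimates for kernels with power decay of the coefficients

When $\epsilon\to0$ first, neither the mixture representation nor monotonicity of the coefficients is needed.

**Theorem 5.1.** *For all $\gamma,\delta>0$ there is $d_0$ with the following property. Let $K$ be a continuous zonal positive definite kernel on $\mathbb M^d$, $d\ge d_0$, with $a_k\approx c\,k^{-1-\gamma}$ as $k\to\infty$ for some $c>0$. Then the lower and upper limits, as $\epsilon\to0$, of*

$$\frac{\ln\mathcal C(\epsilon,I_K)}{(1/\epsilon)^{2d/(d+\gamma)}}$$

*both lie between $1-\delta$ and $1+\delta$ times*

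$$\frac{d\ln d}8\Big(\frac c\gamma\Big)^{d/(d+\gamma)}\left(\frac{\Gamma(\beta+1)}{\Gamma(\alpha+2)\Gamma(\alpha+\beta+2)}\right)^{\gamma/(d+\gamma)}.$$

**Proof.** Consider the Matérn-type kernel $K^*=\int_1^\infty G_t\,t^{-1-\gamma/2}dt$. For $j>\gamma/2$, formula (6) gives

$$\int_0^\infty g_j(t)\,t^{-1-\gamma/2}dt=\tau_j\,\frac{2^\gamma\,\Gamma(j-\gamma/2)\,\mathrm B(\alpha+\gamma/2+1,\,j+\beta+1)}{(\alpha+1)_j\,\mathrm B(\alpha+1,\beta+1)}.$$

For fixed $d$ and $j\to\infty$, this is asymptotic to $c_*j^{-1-\gamma}$, where $c_*=2^{\gamma+1}\Gamma(\frac{d+\gamma}2)/\Gamma(\frac d2)$. By (5), the integral over $[0,1]$ decays faster than any power of $j$. So the coefficients of $K^*$ are asymptotic to $c_*j^{-1-\gamma}$.

The assertion is invariant under multiplying $K$ by a constant, so we may assume $c=c_*$. For every $\eta>0$, each of $B_K$ and $B_{K^*}$ is then contained in $1+\eta$ times the other, plus a bounded subset of a fixed space $\mathcal V_j$. That subset has $\eta\epsilon$-entropy $O(\ln(1/\epsilon))$. Hence $K$ and $K^*$ have the same lower limit and the same upper limit.

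For $K^*$ we have $T_k\approx c_*k^{-\gamma}/\gamma$ and $D_k\approx wk^d$. Thus, as $\epsilon\to0$,

$$k(\epsilon)^{d+\gamma}\approx\frac{c_*}{\gamma w\epsilon^2},\qquad\frac{T_{k(\epsilon)}}{\epsilon^2}\approx w^{\gamma/(d+\gamma)}\Big(\frac{c_*}{\gamma\epsilon^2}\Big)^{d/(d+\gamma)}.$$

Corollary 4.3 completes the proof. ∎

The theorem also measures the gap between the uniform norm and $L^2$. By the ellipsoid formula of [1, 15], the $L^2$ entropy of $B_K$ is asymptotic, as $\epsilon\to0$, to

$$\frac{d+\gamma}{2d}\,w^{\gamma/(d+\gamma)}\Big(\frac c{d\,\epsilon^2}\Big)^{d/(d+\gamma)}.$$

The two entropies have the same order in $\epsilon$, but their constants differ by the factor $(1+o(1))\,d^2\ln d/(4\gamma)$ as $d\to\infty$.

We do not prove that the limit asked for in [9] exists in a fixed dimension. Theorem 5.1 shows that the ratio of the upper and lower limits tends to $1$ as the dimension grows, and it identifies their common leading term. Radii of polynomial size in $d$ lie outside the range (2) and are not treated here.

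## References

1. T. Allard and H. Bölcskei, *Metric entropy of ellipsoids in Banach spaces: techniques and precise asymptotics*, arXiv:2504.18321.
2. N. Aronszajn, *Theory of reproducing kernels*, Trans. Amer. Math. Soc. 68 (1950).
3. K. Ball and A. Pajor, *The entropy of convex bodies with "few" extreme points*, in Geometry of Banach Spaces, Cambridge Univ. Press, 1990.
4. M. Sh. Birman and M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb. 73 (1967).
5. B. Carl, *Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces*, Ann. Inst. Fourier 35 (1985).
6. D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge Univ. Press, 1996.
7. R. Gangolli, *Positive definite kernels on homogeneous spaces and certain stochastic processes related to Lévy's Brownian motion of several parameters*, Ann. Inst. H. Poincaré B 3 (1967).
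8. K. Gonzalez and T. Jordão, *A close look at the entropy numbers of the unit ball of the Reproducing Hilbert Space of isotropic positive definite kernels*, arXiv:2304.14103.
9. K. Gonzalez and T. Jordão, *Entropy numbers of Reproducing Hilbert Space of zonal positive definite kernels on compact two-point homogeneous spaces*, arXiv:2405.08140.
10. A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk 14 (1959).
11. A. Kushpel and S. Tozoni, *Entropy and widths of multiplier operators on two-point homogeneous spaces*, Constr. Approx. 35 (2012).
12. M. A. Lifshits, *Bounds for entropy numbers for some critical operators*, arXiv:1002.1377.
13. L. Lovász, *On the ratio of optimal integral and fractional covers*, Discrete Math. 13 (1975).
14. W. Lu, H. Zhang, Y. Li, M. Xu and Q. Lin, *Optimal rate of kernel regression in large dimensions*, arXiv:2309.04268.
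15. H. Luschgy and G. Pagès, *Sharp asymptotics of the Kolmogorov entropy for Gaussian measures*, J. Funct. Anal. 212 (2004).
16. A. J. Smola and B. Schölkopf, *Sparse greedy matrix approximation for machine learning*, Proc. ICML, 2000.
17. M. L. Stein, *The screening effect in kriging*, Ann. Statist. 30 (2002).
18. I. Steinwart and S. Fischer, *A closer look at covering number bounds for Gaussian kernels*, arXiv:1912.11741.
19. G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.
20. R. Takhanov, *Non-asymptotic spectral bounds on the ε-entropy of kernel classes*, arXiv:2204.04512.
21. T. Zhang, *Covering number bounds of certain regularized linear function classes*, J. Mach. Learn. Res. 2 (2002).

**Keywords:** covering numbers; packing numbers; Matérn kernel; zonal kernel; large dimension.

**MSC:** 47B06; 41A46; 46E22; 42C10.
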